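# From mean-risk models back to stochastic dominance: Nested semideviations as generators of coherent criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mean-risk model consistent with stochastic dominance gives a necessary condition for dominance and represents a narrow range of attitudes to risk. We determine what such a model can represent when it is applied recursively to independent copies of a bounded outcome, with random exposures that are revealed together with the outcomes and add up to one. For every law-invariant coherent criterion $U$, we describe the pointwise closure of the resulting static criteria by partial Fenchel conjugates of $U$. If $U$ is Lipschitz in $L^1$, the closure consists of all law-invariant coherent criteria between an expectile and $U$. The upper limit becomes the mean if part of the exposure may be settled at the mean. With such settlement, the absolute semideviation generates every law-invariant coherent criterion precisely when its trade-off coefficient takes the largest admissible value, one. The standard semideviation, with any coefficient in $(0,1]$, then generates exactly the lower envelopes of mixtures of second-order tail criteria. These two families characterize stochastic dominance of the second and third degree, respectively.

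*Keywords:* Decisions under risk; Stochastic dominance; Semideviation; Dynamic risk measures

## 1. Introduction

A criterion for choice under risk should be easy to evaluate and should respect the preferences shared by risk-averse decision makers. We ask which attitudes to risk can be expressed by the repeated use of one such criterion.

Outcomes are bounded real random variables, and larger values are preferred. For $1\le p<\infty$ put

$$N^{(p)}_X(\eta)=\big(E(\eta-X)_+^p\big)^{1/p},\qquad \eta\in\mathbb R .$$

We say that $X$ dominates $Y$ in degree $p+1$ if $N^{(p)}_X\le N^{(p)}_Y$. The cases $p=1$ and $p=2$ are second and third degree stochastic dominance (SSD and TSD). The value of $N_X^{(p)}$ at the mean $\mu_X$ is the semideviation of order $p$, called absolute for $p=1$ and standard for $p=2$. It defines the mean-risk criterion

$$M_{p,\lambda}(X)=\mu_X-\lambda N^{(p)}_X(\mu_X),\qquad 0<\lambda\le 1. \tag{1}$$

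Ogryczak and Ruszczyński (1999) proved that $M_{1,\lambda}$ and $M_{2,\lambda}$ are consistent with SSD and that the bound on $\lambda$ cannot be raised. They later treated higher degrees (Ogryczak and Ruszczyński, 2001). They also noted that mean-risk models leave out many risk-averse preferences.

In multiperiod problems a criterion is applied by backward recursion (Ruszczyński and Shapiro, 2006; Ruszczyński, 2010). We consider a unit of exposure that is spread, according to a random plan, over independent copies of $X$. The recursive value of the total payoff is then a new static criterion for $X$. We find all pointwise limits of such criteria.

The answer shows that the limitation of $M_{1,1}$ is largely a feature of the single period. Its recursive use approximates every law-invariant coherent criterion that is at least as cautious. This holds even when the total payoff is always a plain average of independent copies, so that plans differ only in the number and random timing of the payments. If leftover exposure may be settled at the mean, all law-invariant coherent criteria are reached.

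The closest earlier representation is that of Kusuoka (2001), who builds these criteria from the whole family of tail means. We use his theorem. Michalowski and Ogryczak (2001) iterate the absolute semideviation to obtain a particular family of downside measures. Work on nested risk measures has addressed law invariance (Kupper and Schachermayer, 2009), comparison with a static measure on a given tree (Iancu et al., 2015), and continuous-time limits (Stadje, 2010; Pichler and Schlotter, 2020). Recursive preferences are known to depend on the timing of information (Dillenberger, 2010). To our knowledge, the range of static criteria produced by recursion has not been determined before.

Our construction monitors the frequencies of branches. This idea comes from review strategies and quota mechanisms (Radner, 1981; Jackson and Sonnenschein, 2007), and it is related to sequential assignment (Derman et al., 1972).

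Section 2 introduces criteria and plans. Section 3 develops the main tool, conjugate criteria, and proves the general result. Sections 4 and 5 apply it to the absolute and the standard semideviation. Section 6 examines the timing of payments and the number of periods needed.

## 2. Mean-risk criteria and their nested use

We work on a standard atomless probability space. A *criterion* is a real functional $V$ of bounded outcomes that depends only on their distribution, is nondecreasing, concave and positively homogeneous, and satisfies $V(X+c)=V(X)+c$. Thus $-V$ is a law-invariant coherent risk measure (Artzner et al., 1999). The mean $\mu$ and the functionals (1) are criteria (Fischer, 2003).

We use the following known facts (Kusuoka, 2001; Jouini et al., 2006; Föllmer and Schied, 2016, Chapter 4). Let $\mathcal D_V$ be the set of probability densities $Z$ such that $E[ZX]\ge V(X)$ for all $X$. Along with $Z$, it contains all variables with the same distribution and all conditional expectations of $Z$. Moreover,

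$$V(X)=\inf_{Z\in\mathcal D_V}E[ZX]=\inf_{w\in\mathcal W_V}\int_0^1w(s)F_X^{-1}(s)\,ds, \tag{2}$$

where $\mathcal W_V$ consists of the nonincreasing rearrangements of the finite-valued members of $\mathcal D_V$. Every criterion is consistent with SSD. In particular, taking a conditional expectation does not decrease $V$, and $V\le\mu$.

The absolute Lorenz curve has the representations

$$L_X(\alpha)=\int_0^\alpha F_X^{-1}(s)\,ds=\min_{0\le h\le1,\ Eh=\alpha}E[hX]=\sup_\eta\{\alpha\eta-N_X^{(1)}(\eta)\} \tag{3}$$

(Ogryczak and Ruszczyński, 2002). The *tail mean* $L_X(\alpha)/\alpha$ is the conditional value at risk with its sign reversed.

A *plan* is a finite rooted tree. The branches $i$ leaving an internal node carry probabilities $\pi_i>0$ and exposures $a_i\ge0$. Each leaf carries a residual $c\ge0$. Along every path from the root to a leaf, the exposures and the residual add up to one. The plan is *complete* if all residuals vanish. Its *horizon* is the depth of the tree.

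Fix a criterion $U$, called the *generator*. For an outcome $X$, assign values to the nodes by

$$v=c\,\mu_X\ \text{ at a leaf},\qquad v=U(a_IX+v_I)\ \text{ at an internal node}. \tag{4}$$

Here $v_i$ is the value of the $i$th successor, and the index $I$ has distribution $\pi$ and is independent of $X$. The value at the root is the *plan value* $T(X)$.

This is the usual nested evaluation of a stream of payments. Each period reveals a branch and a fresh copy of $X$, and pays the product of the exposure and that copy. The residual is settled at the mean. The plan itself does not depend on $X$.

Throughout, a *limit* of a family of criteria is a functional that can be approximated arbitrarily well by its members on every finite set of outcomes. We write

- $\mathcal N(U)$ for the set of limits of plan values;
- $\mathcal N_0(U)$ for the set of limits of values of complete plans.

A *mixture* of criteria is a convex combination. For a family $\mathcal A$, let $\operatorname{hull}\mathcal A$ be the set of limits of finite minima of finite mixtures of its members. It consists of criteria and is closed under mixtures, arbitrary infima and limits.

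**Proposition 1.** *Every plan value is a criterion, and the value of a complete plan is at most $U$. Both $\mathcal N(U)$ and $\mathcal N_0(U)$ are closed under finite minima, and $\mathcal N(U)$ is closed under mixing with $\mu$.*

**Proof.** By backward induction, the value at a node with remaining exposure $c$ is $c$ times a criterion.

Consider a complete plan, and suppose that $v_i\le(c-a_i)U(X)$ for all successors of such a node. Monotonicity and conditioning on $X$ give

$$v\le U\big(E[a_I]\,X+(c-E[a_I])U(X)\big)=cU(X).$$

To mix a plan value with $\mu$, multiply all exposures and residuals by $\theta\in[0,1]$ and add $1-\theta$ to each residual.

If $U=\mu$, all plan values equal $\mu$. Otherwise $\mathcal W_U$ contains a nonconstant $w$, and $\theta=\int_0^{1/2}w>1/2$. For a fair coin $I$ we then have

$$\min\{v_1,v_2\}\le U(v_I)\le\theta v_1+(1-\theta)v_2,$$

and also the same bound with the indices exchanged.

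Given two plans with values $T_1,T_2$, toss an odd number of fair coins with zero exposure, and let the majority select the plan. The resulting value is at least $\min\{T_1,T_2\}$. It is at most $\rho T_1+(1-\rho)T_2$ and at most $\rho T_2+(1-\rho)T_1$, where $\rho$ is the probability of a majority of heads for coins of bias $\theta$. As the number of tosses grows, $\rho\to1$. □

## 3. Conjugate criteria

Call a pair $(\pi,a)$ of branch probabilities and exposures a *stage*. A vector $y$ is *admissible* for the stage if $U(b_I)\le y\cdot b$ for all real vectors $b$. Testing with unit vectors and constant vectors shows that $y$ is a probability vector. Define

$$\Lambda_y(X)=\sup_b\{U(a_IX+b_I)-y\cdot b\}. \tag{5}$$

We have $\Lambda_y(0)=0$ and $\Lambda_y(X+c)=\Lambda_y(X)+c\,(y\cdot a)$. The functional is nondecreasing, and therefore finite. It is also positively homogeneous, and it is concave as a partial supremum of a jointly concave function.

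If $y\cdot a=0$, it vanishes. Otherwise $\Lambda_y/(y\cdot a)$ is a criterion, which we call a *conjugate criterion* of $U$. Let $\mathcal C(U)$ be the set of all conjugate criteria.

The finite concave function $b\mapsto U(a_IX+b_I)$ has a supergradient at every point. Applying the supergradient inequality at $sb'$, dividing by $s$ and letting $s\to\infty$ shows that every supergradient is admissible. Hence

$$U(a_IX+b_I)=\min_{y\ \mathrm{admissible}}\{\Lambda_y(X)+y\cdot b\}. \tag{6}$$

Formula (5) maximizes over cash amounts chosen with knowledge of the distribution of $X$. A plan contains neither cash amounts nor a maximization. We now show that it can reproduce both.

After rescaling exposures, any finite mixture of conjugate criteria has the form $A=\Lambda_1+\dots+\Lambda_n$, where $\Lambda_j$ corresponds to $(\pi^j,a^j,y^j)$ and $\sum_j y^j\cdot a^j=1$. Write $a=(a^1,\dots,a^n)$ and $b=(b^1,\dots,b^n)$, let $|\cdot|$ be the Euclidean norm, and put

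$$A_b(X)=\sum_j\big[U(a^j_IX+b^j_I)-y^j\cdot b^j\big].$$

Then $A=\sup_bA_b$.

**Proposition 2.** *Let $W$ be either $\mu$ or $U$. For all real $k\ge1$ and $K\ge\max\{1,|a|\}$ there is a plan such that*

$$\min\{A_b(X),\,-|b|/K\}\le T(X)\le A(X)+4K\sqrt{n/k}\;|A(X)| \tag{7}$$

*for all $b$ and all $X$ with $W(X)=0$. For $W=U$ the plan is complete. For $W=\mu$ its horizon is at most $nk$.*

**Proof.** The plan proceeds in rounds. A round runs through the $n$ stages, with exposures $a^j/k$.

Let $D_t^j$ be the vector of branch counts of stage $j$ after $t$ rounds, minus $ty^j$, and let $D_t=(D_t^1,\dots,D_t^n)$. One round changes $D_t$ by at most $\sqrt{2n}$ in norm. Stop after $\tau$ rounds, where $\tau$ is the first $t\ge0$ with

$$K\big(|D_t|+\sqrt{2n}\big)>k-t-1. \tag{8}$$

Since (8) fails at all earlier times,

$$K|D_t|\le k-t\qquad(0\le t\le\tau). \tag{9}$$

In particular, $\tau\le k$. The exposure used is $(\tau+a\cdot D_\tau)/k$, which is at most one by (9).

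For $W=\mu$, leave the rest as a residual. For $W=U$, use it in one more period with a single branch. In both cases the value at a stopping node is a multiple of $W(X)$, and so equals zero.

*Lower bound.* Let $m$ be the left side of (7). We claim that the value after $t$ rounds is at least

$$\big[(k-t)m+b\cdot D_t\big]/k. \tag{10}$$

At a stopping node, (10) is nonpositive by (9) and $m\le-|b|/K$.

At any other such node, assume the claim after the next round. Stage $j$ increases $b\cdot D$ by $b^j_I-y^j\cdot b^j$. Going backward through the $n$ stages by (4) therefore gives the lower bound

$$\big[A_b(X)+(k-t-1)m+b\cdot D_t\big]/k,$$

which is at least (10). At the root, (10) equals $m$.

*Upper bound.* By (5), at a node of stage $j$,

$$v\le\Lambda_j(X)/k+\sum_iy^j_iv_i.$$

Let $E_y$ denote expectation when the branches of stage $j$ are drawn with probabilities $y^j$. Iterating the last inequality gives $T(X)\le A(X)E_y[\tau]/k$.

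Under these probabilities $D_t$ is a martingale whose increments have mean square norm at most $n$. Thus $E_y|D_\tau|\le\sqrt{nk}$, and (8) yields

$$E_y[k-\tau]\le1+K\sqrt{2n}+K\sqrt{nk}\le4K\sqrt{nk}.$$

This proves (7). □

We can now state the general result. It needs no assumption on $U$ beyond the definition of a criterion.

**Proposition 3.** *For every criterion $U$,*

$$\mathcal N(U)=\operatorname{hull}\big(\mathcal C(U)\cup\{\mu\}\big),\qquad
\mathcal N_0(U)=\{V\in\operatorname{hull}\mathcal C(U):V\le U\}.$$

**Proof.** Consider a node with remaining exposure $c>0$. By (6), $v/c$ is an infimum of mixtures of the criteria $\Lambda_y/(y\cdot a)$ and $v_i/(c-a_i)$. The weights are $y\cdot a/c$ and $y_i(c-a_i)/c$, and terms of weight zero are omitted. Backward induction and Proposition 1 show that each left side is contained in the corresponding right side.

Conversely, let $A$ be a finite mixture of conjugate criteria. Apply Proposition 2 with $K=k^{1/4}$ and $k\to\infty$. If $W(X)=0$, taking the supremum over $b$ after passing to the limit gives

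$$\min\{A(X),0\}\le\liminf T(X)\le\limsup T(X)\le A(X).$$

We also have $T\le W$. Translating $X$, we conclude that $T\to\min\{A,W\}$ pointwise.

For $W=\mu$ this gives $A\in\mathcal N(U)$, and Proposition 1 completes the first equality.

For $W=U$ it gives $\min\{A,U\}\in\mathcal N_0(U)$. By Proposition 1, $\min\{V,U\}\in\mathcal N_0(U)$ for every $V\in\operatorname{hull}\mathcal C(U)$. This completes the second equality. □

## 4. Absolute semideviation as generator

It is convenient to treat all *Lipschitz* generators together, that is, all criteria with $|U(X)-U(Y)|\le C\,E|X-Y|$ for some $C$. Testing with negatives of indicators shows that $Z\le C$ for all $Z\in\mathcal D_U$. Hence $\mathcal D_U$ is convex and weak-star compact in $L^\infty$. Put

$$\gamma(U)=\inf_{Z\in\mathcal D_U}\frac{\operatorname{ess\,inf}Z}{\operatorname{ess\,sup}Z}.$$

For $0\le\gamma\le1$ and $0<\alpha\le1$ define

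$$e_\gamma(X)=\max\{\eta:\gamma E(X-\eta)_+\ge E(\eta-X)_+\},\qquad
B_{\gamma,\alpha}(X)=\frac{\gamma\mu_X+(1-\gamma)L_X(\alpha)}{\gamma+(1-\gamma)\alpha}.$$

The first functional is an expectile (see Bellini et al., 2014), with $e_0=\operatorname{ess\,inf}$ and $e_1=\mu$. The second is a mixture of the mean and a tail mean. The single number $\gamma(U)$ turns out to determine $\mathcal N(U)$.

**Proposition 4.** *Let $U$ be a Lipschitz criterion and $\gamma=\gamma(U)$. Then, with $V$ ranging over all criteria,*

$$\mathcal N(U)=\{V:V\ge e_\gamma\}=\operatorname{hull}\{B_{\gamma,\alpha}:0<\alpha\le1\},\qquad
\mathcal N_0(U)=\{V:e_\gamma\le V\le U\}.$$

**Proof.** If $\gamma=1$, then $U=\mu$ and the claim is clear. Assume $\gamma<1$.

*Step 1: every plan value is at least $e_\gamma$.* Let $\eta=e_\gamma(X)$. For any stage, $Y=a_I(X-\eta)$ satisfies $\gamma EY_+\ge E(-Y)_+$. Hence $E[ZY]\ge0$ for all $Z\in\mathcal D_U$, and $U(Y)\ge0$.

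If $v_i\ge(c-a_i)\eta$ at the successors of a node with remaining exposure $c$, it follows that $v\ge c\eta+U(Y)\ge c\eta$. The same bound holds at the leaves.

*Step 2: every criterion $V\ge e_\gamma$ lies in the hull of the $B_{\gamma,\alpha}$.* Take $w\in\mathcal W_V$. If $\gamma>0$, consider the outcome that equals $-\gamma$ and $1$ with probability $\varepsilon$ each, and $0$ otherwise. Its expectile $e_\gamma$ is zero. For small $\varepsilon$, (2) therefore gives $\min w\ge\gamma\max w$. This inequality is trivial for $\gamma=0$.

The step function $w/\max w$ is thus a finite mixture of the functions $\gamma+(1-\gamma)\mathbf 1_{(0,\alpha]}$. Each integral in (2) is consequently a mixture of the $B_{\gamma,\alpha}$.

*Step 3: each $B_{\gamma,\alpha}$ is a limit of conjugate criteria.* Let $R\subset[0,1]\times[1,C]$ be the closure of the set of pairs $(\operatorname{ess\,inf}Z,\operatorname{ess\,sup}Z)$, $Z\in\mathcal D_U$. Among the points $(l,u)\in R$ with $l/u=\gamma$, choose the one with the largest $u$. No other point $(l',u')\in R$ has $l'\le l$ and $u'\ge u$.

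By conditioning on finite partitions, choose finite-valued $Z_n\in\mathcal D_U$ with minima $l_n\to l$ and maxima $u_n\to u$, where $l_n<u_n$. By compactness of $R$ there are $\delta_n\to0$ such that, for $Z\in\mathcal D_U$,

$$\operatorname{ess\,inf}Z\le l_n,\quad \operatorname{ess\,sup}Z\ge u_n
\quad\Longrightarrow\quad l-\delta_n\le Z\le u+\delta_n. \tag{11}$$

Choose $\varepsilon=\varepsilon_n>0$ so that $Z_n$ takes each of its extreme values with probability at least $2\varepsilon$. Put $m_n=l_n+\alpha(u_n-l_n)$ and

$$\pi=(\varepsilon,\varepsilon,\varepsilon,1-3\varepsilon),\qquad a=(1,0,0,0),\qquad
y=\big(\varepsilon m_n,\ \varepsilon l_n,\ \varepsilon u_n,\ 1-\varepsilon(m_n+l_n+u_n)\big).$$

Write $X=F_X^{-1}(\xi)$ with $\xi$ uniform and independent of $I$. By (2), (5) and the minimax theorem,

$$\Lambda_y(X)=\min\big\{E[ZX;I=1]:\ Z\in\mathcal D_U,\ E[Z;I=i]=y_i\text{ for all }i\big\}. \tag{12}$$

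Consider the density that equals $u_n$ on $\{I=3\}\cup\{I=1,\xi\le\alpha\}$, equals $l_n$ on $\{I=2\}\cup\{I=1,\xi>\alpha\}$, and is constant on $\{I=4\}$. It has the distribution of a conditional expectation of $Z_n$, so it is feasible in (12). Hence $y$ is admissible and

$$\Lambda_y(X)/\varepsilon\le l_n\mu_X+(u_n-l_n)L_X(\alpha).$$

Conversely, the constraints for $i=2,3$ make (11) applicable to every feasible $Z$. On $\{I=1\}$ such a $Z$ is within $\delta_n$ of $l+(u-l)h$, where $0\le h\le1$. The constraint for $i=1$ gives $E[h\mid I=1]=\alpha+o(1)$, uniformly in $Z$. By (3),

$$\Lambda_y(X)/\varepsilon\ge l\mu_X+(u-l)L_X(\alpha)-o(1).$$

Therefore $\Lambda_y/(\varepsilon m_n)\to B_{\gamma,\alpha}$.

The three steps and Proposition 3 give

$$\{V:V\ge e_\gamma\}\subset\operatorname{hull}\{B_{\gamma,\alpha}\}\subset\operatorname{hull}\mathcal C(U)\subset\mathcal N(U)\subset\{V:V\ge e_\gamma\}.$$

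All these sets coincide, and the formula for $\mathcal N_0(U)$ follows from Proposition 3. □

The densities of $M_{1,\lambda}$ are $1+\lambda(h-Eh)$ with $0\le h\le1$. For $\beta=Eh$, the ratio of their extreme values is at least

$$\frac{1-\lambda\beta}{1-\lambda\beta+\lambda}, \tag{13}$$

with equality for nonconstant indicators. Letting $\beta\uparrow1$ gives $\gamma(M_{1,\lambda})=1-\lambda$.

**Corollary 1.** *The set $\mathcal N(M_{1,1})$ consists of all criteria, and $\mathcal N_0(M_{1,1})$ consists of all criteria $V\le M_{1,1}$. For $0<\lambda<1$, the set $\mathcal N(M_{1,\lambda})$ consists of the criteria $V\ge e_{1-\lambda}$.*

Thus the largest trade-off coefficient compatible with SSD is also the only one at which every criterion is generated.

By (3), $L_X$ and $N_X^{(1)}$ are convex conjugates. Comparing all $B_{1-\lambda,\alpha}$ therefore gives the following statement.

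**Corollary 2.** *Let $U=M_{1,\lambda}$. Then $T(X)\ge T(Y)$ for all plans if and only if*

$$\lambda\big[N_X^{(1)}(\eta)-N_Y^{(1)}(\eta)\big]\le(1-\lambda)(\mu_X-\mu_Y)\quad\text{for all }\eta. \tag{14}$$

*For $\lambda=1$ this is second degree stochastic dominance.*

The two necessary conditions of Ogryczak and Ruszczyński (1999, Proposition 7) correspond to the plan with no period and the complete plan with a single branch. The other plans supply everything needed for sufficiency.

For $\lambda<1$, relation (14) is strictly weaker than SSD. For example, take $Y=0$, and let $X=-1$ with a small probability and $X=1$ otherwise.

Proposition 4 also covers the mean–Gini criterion $\mu_X-\frac\lambda2E|X-X'|$, where $X'$ is an independent copy and $0<\lambda\le1$. Its quantile weight is $1+\lambda(1-2s)$, so $\gamma=(1-\lambda)/(1+\lambda)$.

## 5. Standard semideviation as generator

For $p>1$ the criterion $M_{p,\lambda}$ is not Lipschitz, and the answer is different. Define the *tail criteria of order $p$* by

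$$H_\alpha(X)=\sup_\eta\{\eta-N_X^{(p)}(\eta)/\alpha\}\quad(0<\alpha\le1),\qquad H_0=\operatorname{ess\,inf}.$$

Up to sign, these are the higher moment measures of Krokhmal (2007); see also Dentcheva et al. (2010). Their relation to stochastic dominance is discussed by Pichler (2024).

The function $N_X^{(p)}$ is convex with slopes in $[0,1]$. It vanishes exactly for $\eta\le\operatorname{ess\,inf}X$ and has the right asymptote $\eta-\mu_X$. Its convex conjugate is $\alpha H_\alpha(X)$. It follows that $H_\alpha(X)$ is continuous in $\alpha\in[0,1]$, that $H_1=\mu$, and that

$$N_X^{(p)}(\eta)=\max_{0\le\alpha\le1}\alpha\big(\eta-H_\alpha(X)\big). \tag{15}$$

**Proposition 5.** *Let $1<p<\infty$ and $0<\lambda\le1$. Then $\mathcal N(M_{p,\lambda})$ consists exactly of the criteria*

$$V(X)=\inf_{\nu\in\Pi}\int_0^1H_\alpha(X)\,\nu(d\alpha), \tag{16}$$

*where $\Pi$ is a nonempty set of probability measures on $[0,1]$. The set $\mathcal N_0(M_{p,\lambda})$ consists of those criteria (16) that are at most $M_{p,\lambda}$.*

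**Proof.** Put $U=M_{p,\lambda}$ and $\mathcal H=\operatorname{hull}\{H_\alpha:0<\alpha<1\}$. By continuity, $\mathcal H$ contains $H_0$ and $\mu$. We show first that $\mathcal N(U)\subset\mathcal H$.

At a node, let $Y=a_IX+v_I$, so that $\mu_Y=\sum_i\pi_i(a_i\mu_X+v_i)$. Hölder duality and (15) give

$$N_Y^{(p)}(\mu_Y)=\max\sum_i\pi_ig_i\alpha_i\big(\mu_Y-v_i-a_iH_{\alpha_i}(X)\big),$$

where the maximum is over $\alpha_i\in[0,1]$ and $g_i\ge0$ with $\sum_i\pi_ig_i^{p/(p-1)}\le1$. Put $d_i=\lambda\pi_ig_i\alpha_i$. Then $\sum_id_i\le1$ and

$$U(Y)=\min\Big\{\Big(1-\sum_id_i\Big)\mu_Y+\sum_id_i\big(a_iH_{\alpha_i}(X)+v_i\big)\Big\}.$$

After division by the remaining exposure, this is an infimum of mixtures of $\mu$, the $H_\alpha$ and the normalized successor values. Backward induction gives the inclusion.

Next we show that $\mathcal H\subset\operatorname{hull}\mathcal C(U)$. Fix $\alpha\in(0,1)$. For small $\varepsilon>0$ put

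$$\kappa=\lambda\varepsilon^{1/p},\qquad \pi=(\varepsilon,1-\varepsilon),\qquad a=(1,0),\qquad y=(\kappa\alpha,1-\kappa\alpha).$$

By translation it suffices to take $b=(0,\eta)$ in (5). For $Y=a_IX+b_I$ we have

$$|\mu_Y-\eta|=\varepsilon|\mu_X-\eta|,\qquad N_Y^{(p)}(\eta)=\varepsilon^{1/p}N_X^{(p)}(\eta).$$

Since $N_Y^{(p)}$ is 1-Lipschitz,

$$\left|\frac{U(Y)-y\cdot b}{\kappa}-\big(\alpha\eta-N_X^{(p)}(\eta)\big)\right|\le\frac{2\varepsilon}{\kappa}\,|\eta-\mu_X|. \tag{17}$$

Also, $N_X^{(p)}(\eta)\ge(\eta-\mu_X)_+$ implies

$$\alpha\eta-N_X^{(p)}(\eta)\le\alpha\mu_X-\min\{\alpha,1-\alpha\}\,|\eta-\mu_X|. \tag{18}$$

Because $p>1$, we have $\varepsilon/\kappa\to0$. For $X=0$, (17) and (18) show that $y$ is admissible when $\varepsilon$ is small. For general $X$, they confine the supremum in (5) to a fixed bounded set of $\eta$. Hence $\Lambda_y/(\kappa\alpha)\to H_\alpha$.

By Proposition 3 we now have $\mathcal H=\operatorname{hull}\mathcal C(U)=\mathcal N(U)$, together with the stated restriction for $\mathcal N_0(U)$. It remains to identify $\mathcal H$ with (16).

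Every criterion (16) lies in $\mathcal H$, by continuity in $\alpha$. Conversely, fix $V\in\mathcal H$ and an outcome $X_0$. For every finite set of outcomes and every $\delta>0$, some $\nu$ satisfies $\int H_\alpha\,d\nu\ge V-\delta$ on that set and $\int H_\alpha(X_0)\,d\nu\le V(X_0)+\delta$. These conditions define weakly closed sets of measures with the finite intersection property. By compactness, one $\nu$ gives a majorant of $V$ that is exact at $X_0$. Collecting these measures over all $X_0$ gives $\Pi$. □

Together with (15), this yields a converse to the consistency theorems for the standard semideviation and its higher order analogues.

**Corollary 3.** *Let $U=M_{p,\lambda}$ with $1<p<\infty$ and $0<\lambda\le1$. Then $T(X)\ge T(Y)$ for all plans if and only if $X$ dominates $Y$ in degree $p+1$.*

In contrast with Section 4, the trade-off coefficient has no effect on $\mathcal N(U)$.

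## 6. Timing and number of periods

It matters that the exposure and the outcome are revealed together. Suppose that, in a complete plan, all branches of each node have the same exposure. Backward induction in (4) then gives $T=U$.

On the other hand, unequal payment sizes are not needed for the generators studied above. Call a complete plan a *timing plan* if, for some integer $N$, every exposure is $0$ or $1/N$. Its total payoff is distributed as the average of $N$ independent copies of $X$, whatever the tree may be.

**Proposition 6.** *Let $U$ be a Lipschitz criterion or one of the criteria (1). Then every $V\in\mathcal N_0(U)$ is a limit of values of timing plans.*

**Proof.** The case $U=\mu$ is trivial. Otherwise, the proofs of Propositions 4 and 5 place $V$ in the hull of conjugate criteria whose stages have exposures $(1,0,\dots,0)$. By repeating stages, we can approximate any finite mixture of these by one of the form

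$$A=(\Lambda_1+\dots+\Lambda_n)/s,\qquad s=\sum_jy_1^j.$$

Apply Proposition 2 with $W=U$, exposures divided by $s$, $k=N/s$ and $K=k^{1/4}$. Before stopping, every nonzero exposure is $1/N$. The last exposure is a multiple of $1/N$, and splitting it into single-branch periods does not change the value.

These timing plans have values converging to $\min\{A,U\}$ as $N\to\infty$. The coin tosses of Proposition 1 have zero exposure, so they combine timing plans with a common $N$ into a timing plan. The conclusion follows as in Proposition 3. □

For example, the densities of $M_{1,1}$ are bounded by two, so every tail mean with $\alpha\le1/2$ is at most $M_{1,1}$. Each of these tail means is therefore a limit of nested mean–semideviation values of plain averages.

Passing to the limit cannot be avoided. The next result gives the exact order of the error for mixtures of the mean and a tail mean that lie strictly inside the attainable range. Its proof is in Appendix A.

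**Proposition 7.** *Let $U=M_{1,\lambda}$, $0<\alpha<1$ and $0\le\gamma<1$. For integers $k\ge1$, let*

$$\Delta_k=\inf_T\ \sup_{0\le X\le1}|T(X)-B_{\gamma,\alpha}(X)|,$$

*where $T$ ranges over the values of plans with horizon at most $k$. Then $\Delta_k\ge c/\sqrt k$. If $\gamma>1-\lambda$, then also $\Delta_k\le C/\sqrt k$. The positive constants $c,C$ depend only on $\alpha,\gamma,\lambda$.*

## 7. Concluding remarks

We have determined the static criteria that arise as limits when one law-invariant coherent criterion is applied recursively to bounded independent copies of an outcome under a random exposure plan. For Lipschitz generators they fill an order interval whose lower end is an expectile. When residuals are allowed, the absolute semideviation with trade-off one generates all criteria and recovers SSD, while the standard semideviation recovers TSD.

The standard deviation behaves quite differently. If $\mu-\lambda\sigma$ is used in (4), every node value depends on $X$ only through $\mu_X$ and $\sigma_X$. By translation and scaling, every plan value is again of the form $\mu-c\sigma$.

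Three matters are not settled here:

- We have not evaluated the hull in Proposition 3 for other non-Lipschitz generators.
- We do not claim that (16) includes every criterion consistent with dominance of degree $p+1$.
- In the boundary case $\gamma=1-\lambda$ of Proposition 7, which includes the pure tail mean, we have pointwise convergence and the lower bound, but no matching upper bound.

## Appendix A

### A.1. Proof of the upper bound in Proposition 7

We can write

$$B_{\gamma,\alpha}(X)=\mu_X-\theta\big(\alpha\mu_X-L_X(\alpha)\big),\qquad \theta=\frac{1-\gamma}{\gamma+(1-\gamma)\alpha}.$$

Increasing $\gamma$ amounts to mixing with the mean, which does not change the horizon. We may therefore assume $1-\lambda<\gamma<1/(1+\lambda)$. Then (13) equals $\gamma$ for some $\beta\in(0,1)$.

Take three branches with $a=(1,0,0)$ and positive probabilities such that $\alpha\pi_1+\pi_2=\beta$. With $X=F_X^{-1}(\xi)$ as before, let $h$ be the indicator of $\{I=2\}\cup\{I=1,\xi\le\alpha\}$. Put $Z=1+\lambda(h-\beta)$ and $y_i=E[Z;I=i]$. The vector $y$ is admissible and does not depend on $X$. For $Y=a_IX+b_I$,

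$$U(Y)\le E[ZY]=y_1B_{\gamma,\alpha}(X)+y\cdot b. \tag{19}$$

Assume $\mu_X=0$, let $\eta=F_X^{-1}(\alpha)$, and choose

$$b_1=0,\qquad b_2=\eta-\frac{\pi_1}{\pi_2}(-\eta)_+,\qquad b_3=\eta+\frac{\pi_1}{\pi_3}\eta_+.$$

Then $\mu_Y=\eta$. Moreover, $h=1$ on $\{Y<\eta\}$ and $h=0$ on $\{Y>\eta\}$, so (19) is an equality. Thus $B_{\gamma,\alpha}$ is a conjugate criterion, and this $b$ attains the supremum in (5). Furthermore,

$$-L_X(\alpha)=\alpha E(X-\eta)_++(1-\alpha)E(\eta-X)_+\ge\min\{\alpha,1-\alpha\}\,|\eta|.$$

After dividing $a$ and $b$ by $y_1$, we have $|b|\le K|B_{\gamma,\alpha}(X)|$ for a constant $K\ge\max\{1,|a|\}$ independent of $X$. Proposition 2 with $n=1$ and $W=\mu$, followed by translation, gives for all outcomes

$$0\le T(X)-B_{\gamma,\alpha}(X)\le\frac{4K}{\sqrt k}\big(\mu_X-B_{\gamma,\alpha}(X)\big).$$

The last factor is at most one when $0\le X\le1$. □

### A.2. Proof of the lower bound in Proposition 7

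Let $X_q$ equal $0$ with probability $q$ and $1$ otherwise, and fix a plan of horizon at most $k$. We have

$$M_{1,\lambda}(Y)=\min_{0\le h\le1}\big\{E[(1-\lambda h)Y]+\lambda E[h]\,\mu_Y\big\},$$

and $h=\mathbf 1\{Y>\mu_Y\}$ is optimal. The expression in braces is the expected result of the following procedure. A first draw is discarded with probability $\lambda h$, and is then replaced by a second, final draw.

At each node, fix the rule $h(x,i)$ that is optimal for $q=\alpha$. At a leaf, draw once more and pay the residual times the outcome. Let $f(q)$ be the expected total payoff under these fixed rules. Backward induction gives $f(q)\ge T(X_q)$, with equality at $q=\alpha$. At most $2k+1$ outcomes are drawn.

Before draw $s$, let $d_s$ be the expected remaining payoff given that this outcome is $1$, minus the same quantity given that it is $0$. In both expectations the later outcomes have parameter $\alpha$. Put $d_s=0$ after termination, and $S=\sum_sd_s$.

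Consider the accumulated payoff plus the expected remaining payoff computed with parameter $\alpha$. Under parameter $q$, its conditional expected increment at draw $s$ is $-(q-\alpha)d_s$. Summing gives

$$f(q)-f(\alpha)=-(q-\alpha)g(q),\qquad g(q)=E_qS. \tag{20}$$

For a first draw at a node,

$$d_s=E[\varphi(a_I+v_I)-\varphi(v_I)],\qquad \varphi(z)=z-\lambda(z-\mu_Y)_+,$$

where $v_i$ and $\mu_Y$ are computed at $q=\alpha$. The function $\varphi$ is nondecreasing and concave, with supergradient $1-\lambda h(0,i)$ at $v_i$. Hence

$$0\le d_s\le E\big[a_I(1-\lambda h(0,I))\big].$$

The right side is the expected exposure accepted at this draw, given that the outcome is $0$. For second draws and leaves, $d_s$ equals the expected exposure.

In all cases, $qd_s$ is at most the conditional expected exposure accepted at draw $s$. Total exposure is one, so the conditional expectation of $\sum_{r\ge s}d_r$ before draw $s$ is at most $1/q$. Therefore

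$$E_qS^2\le2E_q\sum_sd_s\sum_{r\ge s}d_r\le2/q^2.$$

The variable $S$ is a function of $2k+1$ independent copies of $X_q$ and of randomization whose law does not depend on $q$. Differentiating their probabilities and applying the Cauchy–Schwarz inequality gives

$$|g'(q)|\le\frac{\sqrt2}{q}\sqrt{\frac{2k+1}{q(1-q)}}\le C_\alpha\sqrt k,\qquad \frac\alpha2\le q\le\frac{1+\alpha}2.$$

By (20), for $0<\delta\le\frac12\min\{\alpha,1-\alpha\}$,

$$T(X_{\alpha+\delta})+T(X_{\alpha-\delta})-2T(X_\alpha)\le\delta\big[g(\alpha-\delta)-g(\alpha+\delta)\big]\le2C_\alpha\sqrt k\,\delta^2.$$

Since $L_{X_q}(\alpha)=(\alpha-q)_+$, the same second difference of $B_{\gamma,\alpha}$ equals $\theta\delta$. Consequently

$$4\Delta_k\ge\theta\delta-2C_\alpha\sqrt k\,\delta^2.$$

Taking $\delta$ to be a sufficiently small constant multiple of $k^{-1/2}$ completes the proof. □
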